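# Optimal Match Quality under Exact Stability and Strategy-Proofness in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When school priorities are coarse, a district can choose among many stable assignments, but choosing the one with the highest match quality invites manipulation. We determine the highest match quality that a stable and strategy-proof mechanism can guarantee as the number of students grows, holding the sets of schools and observable student types fixed. For every distribution of types and preferences and almost all capacities, it is the value of a linear program: the best lottery over stable allocations under which no student envies another of her own type. A single randomized mechanism, which uses no prior, attains this value in the limit. In every finite market, it is exactly stable ex post and exactly strategy-proof in the sense of stochastic dominance. In a three-school example it attains the best stable match quality in the limit, while Deferred Acceptance attains zero under every report-independent tie-breaking rule.

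## 1 Introduction

School districts care about which student attends which school. The assignment affects the cost of busing, what children learn, and how many families receive a top choice.

Districts also commonly impose two requirements on admissions. The assignment must be stable, so that priorities are respected and no desired seat stays empty. The mechanism must be strategy-proof, so that families can safely report their preferences. With strict priorities, these requirements leave only student-proposing Deferred Acceptance (Gale and Shapley, 1962; Alcalde and Barberà, 1994). With coarse priorities, they leave room for policy.

Abdulkadiroğlu, Dur and Grigoryan (2024), henceforth ADG, show how to maximize match quality over stable assignments, and find sizable gains in New York City. Their solution is manipulable, and they leave open the problem of improving match quality under both stability and incentive constraints. We solve this problem for large markets with fixed finite sets of schools and observable types.

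There is a natural upper bound. A stable mechanism produces a lottery over stable assignments. If it is strategy-proof, then in a large random market no student can prefer the lottery of a student who differs from her only in reported preferences. Maximizing match quality under these two conditions is a linear program.

Our main result is that this bound is attained, for every distribution of types and preferences and almost all capacities. One mechanism attains it in all of these economies, without knowing the distribution. Only its optimality is asymptotic. Its stability and strategy-proofness hold exactly, for every number of students and at every preference profile.

The difficulty lies in this exactness. A familiar way to obtain strategy-proofness is to compute each student's options from the reports of the others, and to hold back a few seats to cover the resulting errors. Stability forbids holding back even one desired seat. It also requires all students to face the same cutoffs, although each student's report helps to determine them.

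The solution has two parts. First, we correct the lotteries of Deferred Acceptance using the cofactors of a matrix with one column for each of a few randomly chosen students. A student's cofactor omits her own column, so it does not depend on her report. By Cramer's rule, the corrections cancel exactly at every school. Second, we phase the corrections in along a path that introduces one stable cutoff profile at a time. Near this path, the corrected lotteries can be implemented by stable assignments.

Two examples show that the optimum requires mechanisms beyond the usual ones. In the first, our mechanism attains the best stable match quality in the limit, while Deferred Acceptance attains zero under every tie-breaking rule that does not depend on reports. In the second, it assigns almost every student, while every lottery over deterministic stable and strategy-proof mechanisms leaves a constant fraction unassigned.

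We give no rate of convergence, and the market size that our construction needs may be very large.

Section 2 discusses earlier work. Section 3 sets up the problem, and Section 4 presents the main result and the mechanism. Section 5 gives the two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Literature

Several papers optimize school assignment subject to incentive constraints in a continuum economy. Ashlagi and Shi (2016) and Echenique and Pereyra (2026) do so without exogenous priorities. The closest is Bodoh-Creed (2020), who imposes both stability and incentive compatibility, and relates the solution to finite markets by approximation. We differ in two respects. Our constraints hold exactly in finite markets, and our program allows randomization across cutoff profiles. Example 1 shows that this randomization can account for all of the attainable match quality. The distinction is that between ex-ante and ex-post stability (Kesten and Ünver, 2015).

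The link between envy-freeness and large-market incentives is well known (Azevedo and Budish, 2019), and our upper bound is an instance of it. Hashimoto (2018) approximates infinite-market mechanisms by finite mechanisms that are exactly incentive compatible and feasible, but does not impose stability. Computing an agent's terms from the reports of others is an old idea (Córdoba and Hammond, 1998; Segal, 2003). Randomly placed grids on the space of type distributions appear in Nguyen, Teytelboym and Vardi (2025). Our treatment of market-clearing cutoffs follows Azevedo and Leshno (2016), and our description of stable assignments is that of ADG.

Under coarse priorities, stability, strategy-proofness and constrained efficiency are incompatible (Erdil and Ergin, 2008; Aziz et al., 2026). Aziz et al. (2026) optimize over ex-post stable lotteries and give up strategy-proofness. Erdil (2014) and Csáji and Pejó (2026) improve on random serial dictatorship while keeping strategy-proofness. Pycia and Ünver (2015) show that a strategy-proof random mechanism need not be a lottery over strategy-proof deterministic ones. To our knowledge, no earlier work identifies the large-market optimum over all exactly stable and strategy-proof mechanisms.

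## 3 The Problem

There is a set of schools $C=\{1,\dots,m\}$ and an outside option $\emptyset$. Let $C_0=C\cup\{\emptyset\}$. Each student has a publicly observed **type** $t$ in a finite set $T$, and a private strict preference $P$ over $C_0$.

Type $t$ has priority $\rho_{tc}\in\{1,\dots,K\}$ at school $c$, where smaller numbers are better. We assume that each priority at each school belongs to some type. This is harmless, since a type need not have any students.

A pair $\theta=(t,P)$ is a **group**, and $\Theta$ is the set of all groups. The **match quality** of group $\theta$ at option $c\in C_0$ is an arbitrary number $q(\theta,c)$. It may measure proximity, estimated achievement, or the rank of $c$ in $P$. We fix $C$, $T$, $\rho$ and $q$ throughout.

A **problem** consists of $n$ students, a group $\theta_s$ for each student $s$, and a positive number of seats at each school. An **economy** is a pair $e=(\pi,\kappa)$, where $\pi$ is a distribution on $\Theta$ and $\kappa\in(0,\infty)^C$. The economy of a problem records the share of students in each group and the number of seats per student at each school. A sequence of problems **converges to** $e$ if $n\to\infty$ and their economies tend to $e$. In the **random market** of $e$, the $n$ students' groups are drawn independently from $\pi$, and school $c$ has $\lceil n\kappa_c\rceil$ seats.

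An **assignment** gives each student an option and respects capacities. It is **stable** if no student prefers, to her own option, either $\emptyset$, a school with an empty seat, or a school that admits someone of strictly worse priority.

A **mechanism** selects a lottery over assignments for every problem. It is **stable** if it only ever selects stable assignments. It is **strategy-proof** if, in every problem, each student's lottery from reporting truthfully first-order stochastically dominates her lottery from any other report.

We write **DA** for student-proposing Deferred Acceptance with an independent uniform tie-breaker for each student at each school. It is stable and strategy-proof (Gale and Shapley, 1962; Dubins and Freedman, 1981; Roth, 1982).

The **quality** of a mechanism in a problem is its expected match quality per student. Its **guarantee** at $e$ is the smallest limit point of its quality over all sequences of problems converging to $e$. We seek the highest guarantee among stable and strategy-proof mechanisms.

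## 4 Match Quality Optimization under Incentive Constraints

### 4.1 An Upper Bound

Fix a cutoff profile $r\in\{1,\dots,K+1\}^C$. School $c$ is **guaranteed** to type $t$ if $\rho_{tc}<r_c$, and **marginal** if $\rho_{tc}=r_c$. The outside option is always guaranteed. The **admissible** options of a group are its favorite guaranteed option and the marginal schools it prefers to that option.

In an assignment, the cutoff of a full school is the worst priority that it admits. The cutoff of any other school is $K+1$.

**Observation 1** (ADG, Proposition 1). *An assignment is stable if and only if, for some $r$, every student receives an admissible option and every school with $r_c\le K$ is full. For a stable assignment, $r$ may be taken to be its cutoff profile.*

We work with vectors $y=(x,v)$ indexed by $I=(\Theta\times C_0)\cup C$. Such a vector is an **allocation** if it is nonnegative and each row $x_\theta$ sums to one. Here $x_\theta$ is the lottery of group $\theta$, and $v_c$ is the number of empty seats per student at $c$. Define the linear map
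$$u_\theta(y)=(x_{\theta c}+v_c)_{c\in C}.$$
An allocation is **feasible** at $e$ if $\sum_\theta\pi_\theta u_\theta(y)=\kappa$. For $J\subseteq I$, let $B_J(e)$ be the set of feasible allocations with support contained in $J$.

Let $I(r)$ consist of the admissible pairs $(\theta,c)$ and the schools with $r_c=K+1$. Define
$$X_r(e)=B_{I(r)}(e),\qquad Q(e)=\operatorname{conv}\bigcup_r X_r(e).$$
We call the elements of the sets $X_r(e)$ **stable allocations**. In a finite problem, the conditions of Observation 1 define a transportation polytope, whose vertices are integral. This gives the following.

**Observation 2.** *If $e$ is the economy of a problem and $y\in Q(e)$, then some lottery over stable assignments gives every student $s$ the lottery $x_{\theta_s}$.*

An allocation is **envy-free** if, for every type $t$, all preferences $P,P'$, and every upper contour set $D$ of $P$,
$$\sum_{c\in D}\big(x_{(t,P)c}-x_{(t,P')c}\big)\ge0. \tag{1}$$
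This condition compares only students of the same type, and it applies also to groups of zero mass. Let $Y(e)$ be the set of envy-free allocations in $Q(e)$, and let
$$V(e)=\max_{y\in Y(e)}\ \sum_{\theta,c}\pi_\theta\, q(\theta,c)\,x_{\theta c}.$$
The set $Y(e)$ is a nonempty polytope, so this is a linear program, and its size does not depend on $n$. Envy-freeness is required only of the lottery as a whole. The stable allocations in its support may violate it.

**Proposition 1.** *For every economy $e$, a stable and strategy-proof mechanism has a guarantee of at most $V(e)$. If $\pi$ has full support, its expected quality in the random market of $e$ is also at most $V(e)+o(1)$.*

### 4.2 Attaining the Bound

We need a genericity condition, which uses the continuum version of DA. Let $F(z)=\min\{1,\max\{0,z\}\}$. Given $p\in[0,\infty)^C$, offer each school $c$ to type $t$ independently with probability $F(p_c-\rho_{tc}+1)$. Let each group take its favorite among $\emptyset$ and the schools offered, and set $v_c=\max\{0,p_c-K\}$.

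This defines an allocation $y(p)$. It is envy-free, because offers do not depend on preferences. Let $\Phi_\pi(p)=\sum_\theta\pi_\theta u_\theta(y(p))$. We say that $p$ **clears** $e$ if $\Phi_\pi(p)=\kappa$.

An economy is **regular** if:

- **(R1)** No nonempty set of schools has total capacity equal to the total mass of a set of groups.
- **(R2)** Some clearing vector has no integer coordinate, and the Jacobian of $\Phi_\pi$ is nonsingular there.

**Lemma 1.** *The regular economies form an open set. For every $\pi$, the economy $(\pi,\kappa)$ is regular for almost every $\kappa$. A regular economy has a unique clearing vector.*

**Theorem 1.** *There is a mechanism that is stable and strategy-proof in every problem, and whose quality tends to $V(e)$ along every sequence of problems converging to a regular economy $e$. At every regular economy, it therefore has the highest guarantee among all stable and strategy-proof mechanisms.*

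The mechanism depends only on $C$, $T$, $\rho$ and $q$. The mechanisms it is compared with may be tailored to $e$.

### 4.3 Corrected Deferred Acceptance

The main step is to implement one target allocation near one economy. Fix a regular economy $e^*$ and a target $y^*\in Y(e^*)$. Let $p^0$ be the clearing vector of $e^*$ and $M$ the Jacobian there. Put
$$y^0=y(p^0),\qquad r^0_c=\min\{\lceil p^0_c\rceil,K+1\}.$$

The mechanism has two inputs. One is a path $y^0,y^1,\dots,y^L$ in $Y(e^*)$ ending near $y^*$, which we construct in Appendix B. The other is a Lipschitz function $H$ from economies to $[0,1]$, which says how far to move along the path. For $j=1,\dots,L$, define
$$h_j(e)=F\big(LH(e)-j+1\big),\qquad a^j_0=y^j-y^{j-1},\qquad a^j_c=\frac{\partial y}{\partial p_c}(p^0)\quad(c\in C).$$

A **committee** is an ordered tuple $\sigma=(s_0,\dots,s_m)$ of distinct students. Let $e^\sigma$ be the economy with the problem's $\kappa$ and with the group distribution of the students outside $\sigma$.

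Consider the $m\times(m+1)$ matrix whose $i$-th column is $u_{\theta_{s_i}}(a^j_i)$, for $i=0,\dots,m$. Let $A^j_i(\sigma)$ be $(-1)^i$ times the determinant obtained by deleting column $i$. Cramer's rule gives
$$\sum_{i=0}^m A^j_i(\sigma)\,u_{\theta_{s_i}}(a^j_i)=0. \tag{2}$$
With $\sigma$ drawn uniformly, define the **correction** $\Delta^s\in\mathbb R^I$ of student $s$ by
$$\alpha^j_i(s)=\frac{\mathbb E\big[h_j(e^\sigma)A^j_i(\sigma)\mid s_i=s\big]}{\det M},\qquad \Delta^s=\sum_{j=1}^L\sum_{i=0}^m\alpha^j_i(s)\,a^j_i. \tag{3}$$

When $s_i=s$, neither $e^\sigma$ nor $A^j_i(\sigma)$ involves $s$. Thus $\Delta^s$ depends only on the capacities and on how many other students belong to each group. In particular, it is independent of her report, and it is the same for all students in a group.

Multiplying (2) by $h_j(e^\sigma)$, taking expectations and summing over $j$ yields
$$\sum_s u_{\theta_s}(\Delta^s)=0. \tag{4}$$
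In words, the corrections balance exactly at every school and every preference profile.

**Corrected Deferred Acceptance (CDA)**

***Step 1:*** *Run DA. Stop and keep its outcome if $H(e^\sigma)=0$ for every committee, or if the outcome's cutoff profile is not $r^0$.*

***Step 2:*** *Let $\beta$ be the probability that DA has cutoff profile $r^0$ in this problem. Let $\tilde y$ be its expected allocation conditional on that event, using the rows of $y^0$ for empty groups.*

***Step 3:*** *Define $\Delta\in\mathbb R^I$ as follows. Row $\theta$ is row $\theta$ of $\Delta^s$, for a student $s$ in group $\theta$, or for an arbitrary student if the group is empty. The vacancy coordinates are the averages of those of the vectors $\Delta^s$.*

***Step 4:*** *Draw a stable assignment from a lottery that implements $\tilde y+\Delta/\beta$.*

**Proposition 2.** *Let $e^*$ be regular, $y^*\in Y(e^*)$ and $\varepsilon>0$. There are a path and a neighborhood $U$ of $e^*$ such that the following holds for every Lipschitz $H$ vanishing outside $U$ and all sufficiently large $n$. CDA is well defined, stable and strategy-proof on all problems with $n$ students. Whenever $H(e)=1$, it gives each student $s$ a lottery within $\varepsilon$ of $x^*_{\theta_s}$.*

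The path is needed because many incentive and stability constraints bind under DA, so that an error of order $1/n$ could violate them. Our path never makes a slack constraint bind, and it relaxes binding constraints in stages. At each stage the constraints that are already slack absorb the errors, while those being relaxed receive a correction of the right sign.

Theorem 1 follows by combining copies of CDA on the cells of a randomly shifted grid.

## 5 Comparison with Tie-Breaking

In the examples we describe a preference by its list of acceptable schools. Appendix D verifies the claims.

### 5.1 Deferred Acceptance with Any Tie-Breaker

A **report-independent tie-breaking rule** refines the priorities into strict orders. It may use types, identities, match quality, the distribution $\pi$ and arbitrary randomization, but not the reported preferences.

**Example 1.** There are three schools and three types, and type $t$ has priority $t$ at every school. Six groups have mass $1/6$ each:

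| Type | Lists |
|---|---|
| 1 | $(c_1,c_2)$ and $(c_1,c_3)$ |
| 2 | $(c_2)$ and $(c_3)$ |
| 3 | $(c_2)$ and $(c_3)$ |

Capacities are $\kappa=(11,14,14)/60$. Match quality is one when a type 3 student attends a school, and zero otherwise.

**Proposition 3.** *This economy is regular, and $V(e)=1/15$, which is the highest quality of any stable allocation. In the random market of $e$, and of every economy close enough to $e$, the expected quality of Deferred Acceptance tends to zero under every report-independent tie-breaking rule.*

A tie-breaker at $c_1$ sends equally many rejected students to $c_2$ and $c_3$, and this closes both schools to type 3. The optimal lottery tosses a coin and sends all of the rejected students to one of the two. A student's chance of admission to $c_1$ still does not depend on her second choice.

Strategy-proofness does have a cost for other objectives. If only type 3 students at $c_2$ count, the best stable allocation still has quality $1/15$, while $V(e)=1/30$.

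### 5.2 Lotteries over Deterministic Mechanisms

**Example 2.** There is one type, $K=1$, and there are four schools with $\kappa=(4/15,4/15,4/15,2)$. The six lists
$$(c_1,c_2),\ (c_2,c_3),\ (c_3,c_1),\ (c_1,c_4),\ (c_2,c_4),\ (c_3,c_4)$$
have mass $1/6$ each. Match quality is one at any school and zero at $\emptyset$.

**Proposition 4.** *This economy is regular, and $V(e)=1$. In its random market, every report-independent lottery over deterministic stable and strategy-proof mechanisms leaves an expected fraction of at least $1/60-o(1)$ of the students unassigned.*

## 6 Discussion

In a large regular economy, the entire cost of strategy-proofness is the cost of ruling out envy between observably identical students. Requiring incentives and stability to hold exactly costs nothing further in the limit. Neither does ignorance of the preference distribution. Restricting attention to tie-breaking, on the other hand, can cost all of the attainable match quality.

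The result has three limitations. First, strategy-proofness is evaluated before the lottery is drawn. Proposition 4 shows that the theorem would be false if it were required for every realization of the mechanism's randomness. Second, we make no optimality claim at economies that are not regular. Third, the sets of schools and types are fixed, and we bound neither the required market size nor the running time. A version for districts with many small schools remains open.

## A Clearing Vectors and Deferred Acceptance

All distances are in the supremum norm. If $e_k\to e$ and $y_k\in X_r(e_k)$, then $(y_k)$ is bounded and its limit points lie in $X_r(e)$. The same is therefore true of $Q$ and $Y$, and $V$ is upper semicontinuous. We refer to these facts as **closedness**.

We need a slight generalization of $y(p)$. Given positive exponents $b=(b_{\theta c})$, define $y(p;b)$ and $\Phi_\pi(p;b)$ as before, but offer $c$ to group $\theta=(t,P)$ with probability $F(p_c-\rho_{tc}+1)^{b_{\theta c}}$. For positive $p$, let $r(p)_c=\min\{\lceil p_c\rceil,K+1\}$. We use four facts.

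**(A1)** *For positive $p$, the support of $y(p;b)$ is contained in $I(r(p))$. It equals $I(r(p))$ if $p$ has no integer coordinate.*

Guaranteed schools are offered with probability one, and schools that are neither guaranteed nor marginal are never offered. When $p_c$ is not an integer, a marginal school $c$ is offered with probability in $(0,1)$, and $v_c>0$ exactly when $r(p)_c=K+1$.

**(A2)** *For every $e$ and $b$ a clearing vector exists, and every clearing vector lies in $\prod_c(0,K+\kappa_c]$.*

We have $\Phi_c=0$ when $p_c=0$, and $\Phi_c\ge p_c-K$ always. This gives the bounds. It also shows that any fixed point of the map sending $p$ to the projection of $p+\kappa-\Phi(p)$ onto $\prod_c[0,K+\kappa_c]$ is a clearing vector. Brouwer's theorem provides a fixed point. Taking $b\equiv1$ and using (A1), we see that $Y(e)$ is nonempty.

**(A3)** *If $p\ge p'$ on $D\subseteq C$ and $p\le p'$ off $D$, then $\sum_{c\in D}\Phi_c(p)\ge\sum_{c\in D}\Phi_c(p')$.*

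Couple the offers monotonically. A student who chooses a school in $D$ under $p'$ also chooses one under $p$, and vacancies in $D$ weakly rise.

Call a square matrix **dominant** if its off-diagonal entries are nonpositive and its column sums are nonnegative.

**(A4)** *Dominant matrices have nonnegative determinants. If $p$ has no integer coordinate, then for any groups $\theta_1,\dots,\theta_m$, the matrix with columns $u_{\theta_c}(\partial y(p)/\partial p_c)$ is dominant. So is the Jacobian of $\Phi_\pi$ at $p$.*

Adding $\eta>0$ to the diagonal of a dominant matrix makes it strictly diagonally dominant by columns, and hence nonsingular. The determinant is positive for large $\eta$, so it is positive for all $\eta>0$ and nonnegative at $\eta=0$. For the other claims, raising $p_c$ weakly lowers the probability of every other option, including $\emptyset$, and weakly raises $v_c$.

*Proof of Lemma 1.* Condition (R1) is open, and (R2) is open by the implicit function theorem.

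Fix $\pi$. Condition (R1) excludes finitely many hyperplanes of capacities. The map $\Phi_\pi$ is Lipschitz, so it sends the vectors with an integer coordinate to a null set. It is polynomial on each open unit cube, so its critical values there form a null set by Sard's theorem. By (A2), condition (R2) holds for all remaining $\kappa$.

For uniqueness, let $p^0$ satisfy (R2), with Jacobian $M$, and let $p'$ be any clearing vector. Suppose that $D=\{c:p^0_c>p'_c\}$ is nonempty. For small $\eta>0$, (A3) gives
$$\sum_{c\in D}\Phi_c(p')\le\sum_{c\in D}\Phi_c(p^0-\eta\mathbf 1_D)\le\sum_{c\in D}\Phi_c(p^0).$$
The outer terms are equal, so $\sum_{c,c'\in D}M_{cc'}=0$. Since $M$ is dominant, each column indexed by $D$ then vanishes outside $D$ and sums to zero. These $|D|$ columns lie in a space of dimension $|D|-1$, contradicting nonsingularity. The same argument, with $p^0+\eta\mathbf 1_D$, shows that $\{c:p^0_c<p'_c\}$ is empty. ∎

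**Lemma 2.** *Let $e^*$ be regular, with $p^0$, $r^0$ and $y^0=(x^0,v^0)$ as in Section 4.3. Along any sequence of problems converging to $e^*$, the cutoff profile of DA equals $r^0$ with probability tending to one. Its expected vacancies per student tend to $v^0$, and the distance between the lottery of $s$ and $x^0_{\theta_s}$ tends to zero uniformly in $s$.*

*Proof.* Give each student of type $t$ independent scores, uniform on $(\rho_{tc}-1,\rho_{tc})$ at school $c$, with lower scores better. If DA fills $c$, let $\hat p_c$ be the largest admitted score. Otherwise let $\hat p_c$ be $K$ plus the vacancies per student at $c$. The cutoff profile is then $r(\hat p)$. By stability with respect to the scores, each student receives her favorite among $\emptyset$ and the schools $c$ where her score is at most $\hat p_c$.

Let $\hat\Phi(p)$ be the analogue of $\Phi_\pi(p)$ computed from the realized scores, so that $\hat\Phi(\hat p)=\kappa$. By Chebyshev's inequality, $\hat\Phi(p)\to\Phi_{\pi^*}(p)$ in probability for each $p$. The convergence is uniform in $p$. Indeed, choices depend only on $p$ truncated to $[0,K]^C$, and rounding to a grid of mesh $\eta$ changes the choices of a fraction at most $m\eta+o_P(1)$ of the students.

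Hence $\Phi_{\pi^*}(\hat p)\to\kappa^*$ in probability. Since $\hat p$ is bounded and the clearing vector is unique, $\hat p\to p^0$ in probability. This proves the claims about cutoffs and vacancies.

Finally, a student's choices at $\hat p$ and $p^0$ differ only if $|\hat p-p^0|>\eta$ or one of her scores is within $\eta$ of the corresponding $p^0_c$. This has probability at most $2m\eta+o(1)$, for every $\eta>0$. ∎

## B Constructing the Path

Fix a regular economy $e^*$.

**Lemma 3.** *Let $y$ be a feasible allocation at $e^*$. Let $e_k\to e^*$, and let $y_k\to y$ be allocations. For large $k$ there are allocations $y'_k\to y$ that are feasible at $e_k$ and agree with $y_k$ outside the support of $y$.*

*Proof.* Let $Z$ be the space of vectors with zero row sums and with support contained in that of $y$. We claim that $z\mapsto\sum_\theta\pi^*_\theta u_\theta(z)$ maps $Z$ onto $\mathbb R^C$.

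Otherwise some nonzero $\gamma\in\mathbb R^C$ is orthogonal to the image. Put $\gamma_\emptyset=0$. Then $\gamma_c=0$ whenever $v_c>0$, and $\gamma$ is constant on the support of $x_\theta$ whenever $\pi^*_\theta>0$. So the schools in $D=\{c:\gamma_c\ne0\}$ are full, and each group of positive mass lies wholly inside or wholly outside $D$. This contradicts (R1).

For large $k$, the corresponding maps at $e_k$ therefore have uniformly bounded right inverses. The feasibility error of $y_k$ at $e_k$ tends to zero, so it can be removed by adding some $z_k\in Z$ with $z_k\to0$. The sum is nonnegative for large $k$. ∎

Let $R=\{r:X_r(e^*)\ne\emptyset\}$. Call $r,r'\in R$ **adjacent** if $X_r(e^*)$ and $X_{r'}(e^*)$ intersect.

**Lemma 4.** *The adjacency graph on $R$ is connected.*

*Proof.* Take economies $e_k\to e^*$ with full support. For $r\in R$, pick $y\in X_r(e^*)$, and let $y_k$ mix $y$ with weight $1/k$ on an allocation whose support is $I(r)$. By Lemma 3, $X_r(e_k)$ contains a point with support exactly $I(r)$ for large $k$.

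By closedness, for large $k$ the graph defined at $e_k$ has no vertices or edges beyond those at $e^*$. Fix such a $k$ and write $e=e_k$. Since the sets $X_r(e)$ are closed and finite in number, it suffices to show that their union is connected.

At $e$, the clearing vector $p(b)$ is unique for every $b$. To see this, suppose that $p$ and $p'$ both clear and that $D=\{c:p_c>p'_c\}$ contains a school $c$. Either $v_c$ is strictly larger at $p$, or some group that lists only $c$ is offered $c$ with strictly higher probability at $p$. By full support the inequality in (A3) is then strict, which is a contradiction.

Uniqueness and the bounds in (A2) make $p(b)$ continuous in $b$. Hence the allocations $y(p(b);b)$ form a connected set, and by (A1) it is contained in $\bigcup_rX_r(e)$. It remains to show that it meets each of the convex sets $X_r(e)$, $r\in R$.

Take $(x,v)\in X_r(e)$ with support $I(r)$. Set $p_c=r_c-\frac12$ if $r_c\le K$, and $p_c=K+v_c$ otherwise. For each admissible marginal school $c$ of group $\theta$, choose $b_{\theta c}>0$ so that
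$$2^{-b_{\theta c}}=\frac{x_{\theta c}}{\sum_{c'\text{ weakly worse than }c\text{ for }\theta}x_{\theta c'}}.$$
The ratio lies in $(0,1)$, because both $c$ and the group's favorite guaranteed option have positive probability. Set the other exponents to one. Going down each preference list shows that $y(p;b)=(x,v)$. This allocation is feasible, so $p=p(b)$. ∎

Call $y\in B_J(e^*)$ **$J$-safe** if there is $\zeta>0$ such that
$$|e-e^*|<\zeta,\quad z\in B_J(e),\quad |z-y|<\zeta\quad\Longrightarrow\quad z\in Q(e).$$
The $J$-safe points form a relatively open subset of $B_J(e^*)$. A single $\zeta$ works for any compact set of them.

**Lemma 5.** *Let $y$ have support exactly $J$ and be $J$-safe. Let $w\in X_r(e^*)$ have support contained in $J$. For $0<\lambda<1$, the allocation $(1-\lambda)y+\lambda w$ is $(J\cup I(r))$-safe.*

*Proof.* Let $e_k\to e^*$, and let $z_k\in B_{J\cup I(r)}(e_k)$ converge to $(1-\lambda)y+\lambda w$. We show that $z_k\in Q(e_k)$ for large $k$.

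The coordinates of $z_k$ outside $J$ tend to zero. Define $w_k$ to equal $z_k/\lambda$ outside $J$. On $J$, let it equal $w$, with each row rescaled so that the rows of $w_k$ sum to one. For large $k$, $w_k$ is an allocation supported in $I(r)$, and $w_k\to w$. Lemma 3 gives $w'_k\in X_r(e_k)$ that converge to $w$ and equal $z_k/\lambda$ outside $J$.

The vector $y_k=(z_k-\lambda w'_k)/(1-\lambda)$ vanishes outside $J$, has unit row sums, and satisfies the feasibility equations at $e_k$. It converges to $y$, which is positive on $J$, so it is eventually nonnegative. By safety of $y$, we have $y_k\in Q(e_k)$ for large $k$. Hence $z_k=(1-\lambda)y_k+\lambda w'_k\in Q(e_k)$. ∎

Let $\mathcal G$ be the finite set of linear functionals on $\mathbb R^I$ consisting of the coordinates and the left-hand sides of (1). Each is nonnegative on envy-free allocations.

**Lemma 6.** *For every $y^*\in Y(e^*)$ and $\varepsilon>0$, there are envy-free allocations $y^0=y(p^0),y^1,\dots,y^L$, feasible at $e^*$ and with supports $J_0,\dots,J_L$, such that:*

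1. *$|y^L-y^*|<\varepsilon/2$;*
2. *for $g\in\mathcal G$, if $g(y^{j-1})>0$ then $g(y^j)>0$;*
3. *every point of the segment $[y^{j-1},y^j]$ is $J_j$-safe.*

*Proof.* By Lemma 4, we can list $R$ as $r^0,\dots,r^{L-1}$ so that each profile after the first is adjacent to an earlier one. Let $J_j=\bigcup_{i\le j}I(r^i)$ for $j<L$. By (A1), $y^0$ has support $J_0$. It is $J_0$-safe because $B_{J_0}(e)=X_{r^0}(e)$.

Suppose that $j<L$ and that $y^{j-1}$ is envy-free, has support $J_{j-1}$, and is $J_{j-1}$-safe. Choose $w\in X_{r^j}(e^*)\cap X_{r^i}(e^*)$ with $i<j$. Its support lies in $J_{j-1}$. For small $\lambda>0$, the allocation $(y^{j-1}-\lambda w)/(1-\lambda)$ has support $J_{j-1}$ and is $J_{j-1}$-safe. By Lemma 5, $y^{j-1}$ is $J_j$-safe.

Choose $p'$ with no integer coordinate and $r(p')=r^j$. By (R2) and the inverse function theorem, for small $\eta>0$ there is $p$ in the same open unit cube as $p^0$ with
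$$(1-\eta)\Phi_{\pi^*}(p)+\eta\,\Phi_{\pi^*}(p')=\kappa^*.$$
Then $z=(1-\eta)y(p)+\eta y(p')$ is feasible and envy-free, and has support $I(r^0)\cup I(r^j)$. Put $y^j=(1-\eta')y^{j-1}+\eta'z$. For small $\eta'>0$, it has support $J_j$ and the whole segment is $J_j$-safe. Property 2 holds because $g(z)\ge0$.

Finally, put $y^L=\eta''y^{L-1}+(1-\eta'')y^*$, with $\eta''>0$ small enough for property 1. Property 2 holds because $g(y^*)\ge0$, and the support is $J_L=J_{L-1}$. Each point of the last segment is a convex combination of $y^{L-1}$, with positive weight, and points of the sets $X_r(e^*)$. Applying Lemma 5 once for each of these points proves property 3. ∎

## C Proofs of Main Results

### C.1 Proof of Proposition 1

Suppose first that $\pi$ has full support, and consider the random market of $e$. Let $\bar x^n_\theta$ be the average over students $s$ of the expected lottery of $s$, conditional on $\theta_s=\theta$. The other students' groups are independent of $\theta_s$, so strategy-proofness implies that $\bar x^n$ satisfies (1).

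Let $N_\theta$ be the number of students in group $\theta$, and let $N_{\theta c}$ be the number of them assigned to $c$. Then $\bar x^n_{\theta c}=\mathbb E[N_{\theta c}]/(n\pi_\theta)$. With probability tending to one, all groups are nonempty. In that case, by Observation 1, the shares $N_{\theta c}/N_\theta$ and the vacancies per student form a stable allocation of the realized economy.

The realized economy tends to $e$ in probability. By closedness, the distance from this allocation to $Q(e)$ tends to zero in probability. All the quantities involved are bounded, $N_\theta/(n\pi_\theta)\to1$ in probability, and $Q(e)$ is compact and convex. So every limit point of $\bar x^n$, together with the expected vacancies per student, lies in $Q(e)$, and hence in $Y(e)$. Expected quality equals $\sum\pi_\theta q(\theta,c)\bar x^n_{\theta c}$, and is thus at most $V(e)+o(1)$.

For general $e$, take full-support economies $e_k\to e$. By the first part, there is a problem with at least $k$ students, with economy within $1/k$ of $e_k$, in which quality is at most $V(e_k)+1/k$. These problems converge to $e$, and $\limsup V(e_k)\le V(e)$. ∎

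### C.2 Proof of Proposition 2

Use the path of Lemma 6. Let $\omega$ be the smallest positive number of the form $g(y^j)$ with $g\in\mathcal G$. Note that $\det M>0$, by (R2) and (A4).

For a problem with economy $e$, let
$$\tau=L\max_\sigma H(e^\sigma),\qquad \ell=\lceil\tau\rceil,\qquad \bar y=y^0+\sum_{j=1}^LF(\tau-j+1)\,a^j_0.$$
If $\tau=0$, all corrections vanish and CDA is DA. Suppose that $\tau>0$. Then $\bar y\in[y^{\ell-1},y^\ell]$. Moreover $e$, and every economy obtained from it by changing one report, lies within $O(1/n)$ of $U$.

Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over students and over problems with $\tau>0$, by first choosing $U$ small, independently of $H$, and then taking $n$ large.

**Size of the corrections.** Since $H$ is Lipschitz, $h_j(e^\sigma)=F(\tau-j+1)+o(1)$ for all $\sigma$. Conditional on $s_i=s$, the groups of the other committee members are within $O(1/n)$, in total variation, of independent draws from $\pi$.

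Determinants are multilinear in their columns. So $\mathbb E[A^j_i(\sigma)\mid s_i=s]$ is within $o(1)$ of the corresponding cofactor of the matrix whose $i$-th column is $\sum_\theta\pi^*_\theta u_\theta(a^j_i)$. Column $0$ of that matrix is zero, because $y^{j-1}$ and $y^j$ are both feasible at $e^*$. The other columns form $M$. Therefore
$$\alpha^j_0(s)=F(\tau-j+1)+o(1),\qquad \alpha^j_c(s)=o(1)\quad(c\in C),$$
and so
$$y^0+\Delta^s=\bar y+o(1). \tag{5}$$

**Signs of the corrections.** We claim that, for every $g\in\mathcal G$,
$$g(y^0)=0\ \Rightarrow\ g(\Delta^s)\ge0,\qquad\qquad g(y^\ell)=0\ \Rightarrow\ g(\Delta^s)=0. \tag{6}$$
By property 2 of Lemma 6, $g(y^0)=0$ in both cases. The function $g(y(p))$ is then nonnegative and vanishes at $p^0$, where it is differentiable. So $g(a^j_c)=0$ for all $c\in C$. Also $h_j(e^\sigma)=0$ for all $\sigma$ when $j>\ell$. Hence
$$g(\Delta^s)=\sum_{j\le\ell}\alpha^j_0(s)\big(g(y^j)-g(y^{j-1})\big).$$
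By (A4), $A^j_0(\sigma)\ge0$ for every committee, so $\alpha^j_0(s)\ge0$.

If $g(y^{\ell-1})=0$, property 2 reduces the sum to $\alpha^\ell_0(s)g(y^\ell)$, and both implications follow. If $g(y^{\ell-1})>0$, then $g(y^\ell)>0$ and $g(\bar y)\ge\omega$, so (5) gives $g(\Delta^s)>0$. This proves (6).

**Stability.** By Lemma 2, $\beta=1-o(1)$ and $\tilde y=y^0+o(1)$. Students in the same group have the same conditional lottery, since DA is anonymous. By Observation 1, $\tilde y\in X_{r^0}(e)$.

Let $z=\tilde y+\Delta/\beta$. Each $a^j_i$ has zero row sums, so $z$ has unit row sums. By (4),
$$\sum_\theta\pi_\theta u_\theta(\Delta)=\frac1n\sum_su_{\theta_s}(\Delta^s)=0,$$
so $z$ satisfies the feasibility equations at $e$ exactly.

By (5), $z=\bar y+o(1)$. The coordinates of $\bar y$ in $J_0$ are at least $\omega$, so those of $z$ are positive. Outside $J_0$, $\tilde y$ vanishes, and (6) shows that $z$ is nonnegative there and zero outside $J_\ell$. Thus $z\in B_{J_\ell}(e)$.

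The segment $[y^{\ell-1},y^\ell]$ is a compact set of $J_\ell$-safe points, and there are finitely many segments. So $z\in Q(e)$ when $U$ is small and $n$ is large. By Observation 2, Step 4 can be carried out, and CDA is stable.

**Strategy-proofness.** In every problem, the lottery of $s$ under CDA is her lottery under DA plus row $\theta_s$ of $\Delta^s$. The vector $\Delta^s$ does not depend on her report. If $\tau=0$ when she is truthful, then $\Delta^s=0$, and she receives her DA lottery under every report.

Otherwise, fix a misreport and an upper contour set of her true preference, and let $g$ be the corresponding functional in (1). Truth-telling raises the probability of that set by $\xi+g(\Delta^s)$, where $\xi$ is the corresponding amount under DA. We have $\xi\ge0$ because DA is strategy-proof, and $\xi=g(y^0)+o(1)$ by Lemma 2.

If $g(y^0)=0$, then $\xi+g(\Delta^s)\ge0$ by (6). If $g(y^0)>0$, then by (5) and property 2,
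$$\xi+g(\Delta^s)=g(\bar y)+o(1)\ge\omega-o(1)>0.$$

**Accuracy.** If $H(e)=1$, then $\tau=L-o(1)$. By (5) and Lemma 2, each student's lottery is within $o(1)$ of her row of $y^L$. It is therefore within $\varepsilon$ of her row of $y^*$. ∎

### C.3 Proof of Theorem 1

We first show that $V$ is continuous at each regular $e^*$. Apply Proposition 2 with an optimal target, and with $H=1$ near $e^*$. The resulting mechanism, with DA used for small $n$, guarantees $V(e^*)-O(\varepsilon)$ at all economies close enough to $e^*$. By Proposition 1, $V$ is lower semicontinuous at $e^*$. It is upper semicontinuous by closedness.

Now fix a compact set $\mathcal K$ of regular economies and $\delta>0$. For each $e^*\in\mathcal K$, use Proposition 2 and continuity to choose a path and a neighborhood $U(e^*)$ with the following property. For every Lipschitz $H$ vanishing outside $U(e^*)$ and all large $n$, CDA has quality within $\delta$ of $V(e)$ whenever $H(e)=1$.

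View economies as points of $\mathbb R^d$, where $d=|\Theta|+m$. By compactness there is $\gamma>0$ such that, for every cube of side $\gamma$ meeting $\mathcal K$, the economies in the cube lie in a single $U(e^*)$.

Fix an integer $N$. For $i=1,\dots,N$, let grid $i$ divide $\mathbb R^d$ into cubes whose walls are at $\gamma(i/N+\mathbb Z)$ in each coordinate. To each cube $Z$ that meets $\mathcal K$, attach the CDA of a corresponding $e^*$, with
$$H_Z(e)=F\Big(\frac{6N}{\gamma}\operatorname{dist}(e,\mathbb R^d\setminus Z)-1\Big).$$
Call $Z$ *active* in a problem if $H_Z(e^\sigma)>0$ for some committee.

Within one grid, the supports of these finitely many functions are a positive distance apart. So for large $n$, once the other students' reports are fixed, at most one cube of the grid is active across all reports of a given student.

Let mechanism $i$ run the CDA of the active cube of grid $i$, and run DA if there is none. Across the reports of any one student, it coincides with a single CDA or with DA. It is therefore stable and strategy-proof for large $n$. So is the uniform lottery over mechanisms $1,\dots,N$.

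Each coordinate of an economy $e\in\mathcal K$ is at distance less than $\gamma/(3N)$ from a wall in at most one of the grids. So in at least $N-d$ grids, $H_Z(e)=1$ for the cube containing $e$. For large $n$, the uniform lottery thus has quality within
$$\delta+\frac{2d}{N}\max|q|$$
of $V(e)$ in every problem with economy $e\in\mathcal K$.

The regular economies form an open set. Choose an increasing sequence of compact sets $\mathcal K_k$ of regular economies whose relative interiors cover it. For each $k$, the construction above gives a mechanism and a number $n_k$ such that, for $n\ge n_k$, the mechanism is stable and strategy-proof and has quality within $1/k$ of $V$ on $\mathcal K_k$. Take $n_k$ strictly increasing. Use the $k$-th mechanism when $n_k\le n<n_{k+1}$, and DA when $n<n_1$.

Reports do not affect $n$, so this mechanism is stable and strategy-proof in every problem. By continuity of $V$, its quality tends to $V(e)$ along every sequence of problems converging to a regular $e$. Proposition 1 gives optimality. ∎

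## D Examples

### D.1 Proof of Proposition 3

Measure mass in units of $1/60$, so that each group has mass 10. The total capacities of nonempty sets of schools are 11, 14, 25, 28 and 39, so (R1) holds. The vector $p=(0.55,1.95,1.95)$ clears, and the Jacobian there is triangular with a positive diagonal. So (R2) holds.

In a stable allocation, $c_1$ rejects a mass 9 of type 1 students, all of whom obtain their second choice. Let $o_2$ and $o_3$ be the masses that go to $c_2$ and $c_3$. The mass of type 3 students admitted is
$$\max\{0,4-o_2\}+\max\{0,4-o_3\},$$
which is at most 4 because $o_2+o_3=9$.

Now consider cutoffs $(1,2,3)$. Offer every guaranteed school, and offer marginal schools as follows.

- Offer $c_1$ to type 1 with probability $1/10$ for the group listing $(c_1,c_2)$, probability $1$ for the group listing $(c_1,c_3)$, and probability $11/20$ for every other group.
- Offer $c_2$ to type 2 with probability $1/2$.
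- Offer $c_3$ to type 3 with probability $2/5$.

The schools receive masses $1+10$, $9+5$ and $10+4$. This allocation is therefore stable, and it admits a mass 4 of type 3. Average it with its mirror image, in which $c_2$ and $c_3$ are exchanged. In the average, each type's distribution of offers is independent of its preferences, so the average is envy-free. Hence $V(e)=4/60$.

Envy-freeness forces the two type 1 groups to obtain $c_1$ with equal probability, so the mean of $o_2$ is $4.5$. It follows that an envy-free allocation with a single cutoff profile has quality zero. It also follows that if only $c_2$ counts, then $V(e)\le2/60$, because $\max\{0,4-o_2\}\le4(1-o_2/9)$ on $[0,9]$. The lottery above attains this bound.

Finally, consider Deferred Acceptance in the random market of an economy within $\eta$ of $e$. Condition on the types, on the tie-breaking, and on the set of students who belong to one of the two type 1 groups. With probability tending to one, this set has mass $20\pm O(\eta)$.

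All of its members apply to $c_1$. A mass $9-O(\eta)$ of them, those lowest in the order of $c_1$, are rejected whatever their second choices are. These second choices are conditionally independent, and each is $c_2$ with probability $\frac12\pm O(\eta)$.

So with probability tending to one, each of $c_2$ and $c_3$ receives a mass of at least $14.5-O(\eta)$ of applications from types 1 and 2. For small $\eta$ this exceeds capacity. School $c_1$ is filled by type 1, so no type 3 student is admitted anywhere. ∎

### D.2 Proof of Proposition 4

Condition (R1) holds because $4/15$, $8/15$ and $4/5$ are not multiples of $1/6$, and the capacity of $c_4$ exceeds one. Let $z\in(0,1)$ solve $(3z-z^2)/6=4/15$. The vector $p=\big(z,z,z,3-\frac{1-z}{2}\big)$ clears and has no integer coordinate. The Jacobian there is dominant with strictly positive column sums, so (R2) holds.

Let $D=\{c_1,c_2,c_3\}$, and take cutoffs $(1,1,1,2)$. Give each group its first admissible school in $D$ with probability $3/5$ and its second with probability $2/5$, whenever these exist. Put any remaining probability on the better of $c_4$ and $\emptyset$.

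Each school in $D$ receives mass $\frac16\big(\frac35+\frac25+\frac35\big)=\frac4{15}$, so the allocation is stable. An upper contour set that consists of one school in $D$ has probability $3/5$, and no preference obtains that school with higher probability. Every other nonempty upper contour set has probability one. So the allocation is envy-free. It assigns all six groups with certainty, and $V(e)=1$.

Under a deterministic stable and strategy-proof mechanism, a student receives her favorite option from a menu that contains $\emptyset$ and does not depend on her report. Suppose that the menu contains $j$ schools of $D$. Her list is uniform on the six lists and independent of the menu, which gives the following probabilities.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Probability $f_j$ of attending a school in $D$ | $0$ | $1/2$ | $5/6$ | $1$ |
| Lower bound on the probability of being unassigned | $1/2$ | $1/6$ | $0$ | $0$ |

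In every column, the lower bound is at least $\frac12\big(\frac56-f_j\big)$. By the capacity constraints, the expectation of $f_j$, averaged over students, is at most $4/5+o(1)$. The expected fraction of unassigned students is therefore at least
$$\frac12\Big(\frac56-\frac45\Big)-o(1)=\frac1{60}-o(1).$$
The error term comes only from rounding capacities, so it is the same for every mechanism. The bound is therefore preserved by report-independent lotteries over such mechanisms. ∎
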